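# A Short Proof of Asymptotic Normality for Machine-Learned Instrumental Variables

Claude

*Autonomous unpublished manuscript*

Machine-learned instrumental variables (MLIVs) are trained on one part of a sample and used for estimation on another. The main theorem of Singh, Hosanagar and Gandhi (2020) says that the resulting GMM estimator has the same normal limit as if the limiting instrument were known, however slowly the learner converges. We prove this by summing one inequality and completing one square. The proof uses no first-order condition, no convergence lemma for the estimated Jacobian, no uniform law of large numbers and no preliminary root-n rate. It drops two of the original hypotheses and covers approximate minimizers. We also make explicit two conditions that the original proof uses without stating them, and show that the theorem is false if either is omitted.

Key words: Instrumental Variables, Machine Learning, Sample Splitting, Generalized Method of Moments

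## 1. Introduction

The precision of an instrumental variable estimator depends on which function of the exogenous data serves as the instrument. The best function is rarely known, so it is natural to learn it from the sample. Singh, Hosanagar and Gandhi (2020) (henceforth SHG) do this fold by fold, training the instrument for each observation on other observations. Their Theorem 2 states that the estimator, if consistent, is root-n asymptotically normal. It is efficient when the learner converges to the optimal instrument.

Their proof has three stages. Two lemmas treat the sample moments at the true parameter. Two more treat the sample Jacobian at estimated parameters. A general GMM theorem of Newey and McFadden (1994) is then invoked.

In this paper, we compare the MLIV problem directly with a *linear* problem whose instrument is *known*. In the local parameter $t=\sqrt n(\theta-\theta_0)$, the scaled moments of the two problems differ by $o_p(1+|t|)$. This single bound accounts for both the learning error and the nonlinearity. The scaled criteria then differ by $o_p(1+|t|^2)$, which is too little to move the minimum of a positive definite quadratic. The only limit theorems we use are the law of large numbers and the central limit theorem for i.i.d. vectors.

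The statement of the theorem needs some care. SHG's proof uses a moment bound that their Theorem 2 does not list. It also applies at the learned instrument a smoothness condition assumed only near the limiting one. We prove the theorem under hypotheses implied by those their proof uses. Section 4 shows that neither point can be ignored.

## 2. Related Literature

Most work on this problem proceeds through derivatives. One shows that sample Jacobians at random points converge, expands the estimating equation or first-order condition, and solves it. SHG follow this route, as do Chernozhukov et al. (2022) for general cross-fitted GMM and, recently, Bonhomme et al. (2026). The shortest versions we know concern special cases. Syrgkanis (2017) treats exactly identified models with an auxiliary sample and applies a uniform law of large numbers to the Jacobian. Chen et al. (2021) treat linear models, where the estimator has a closed form. Our argument covers nonlinear, overidentified models and never differentiates the criterion.

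A second line of work compares values of the criterion, and we borrow two devices from it. One is to measure remainders against $1+|t|$ or its square (Pollard (1985), Pakes and Pollard (1989), Andrews (1999)). The other is to compare the estimator with the minimizer of an approximating quadratic (Pakes and Pollard (1989, Theorem 3.3), van der Vaart (1998, Theorem 5.23)). Those proofs need a stochastic equicontinuity condition, then a root-n rate, and then the comparison. Here the remainder bound comes from the triangle inequality, and the comparison gives the rate and the limit together.

Finally, bounding a held-out sum by its conditional variance is a standard device. It goes back at least to Bickel (1982) and Schick (1986), and appears in Chernozhukov et al. (2018), Newey and Robins (2018) and SHG. None of these devices is ours. Our contribution is to combine them so that the other stages of the known proofs become unnecessary.

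## 3. Estimation with Learned Instrumental Variables

Let $w_i=(x_i,z_i)$, $i=1,\dots,n$, be i.i.d. with law $\mathbb P_0$, and let $\theta_0$ be an interior point of $\Theta\subset\mathbb R^D$. A scalar residual $\xi_0=\xi(x,\theta_0)$ satisfies

$$\mathbb E[\xi_0\mid z]=0. \tag{1}$$

For a family of instruments $h(z,\eta)\in\mathbb R^P$, the moment function is $f(w,\theta,\eta)=\xi(x,\theta)h(z,\eta)$. All functions are jointly measurable.

We write $|\cdot|$ for the Euclidean norm of a vector or matrix. We write $\|g\|_p=(\int|g|^p\,d\mathbb P_0)^{1/p}$, with any estimated quantity in $g$ held fixed. The symbol $o_p(Y_n)$ means $Y_n$ times a term that tends to zero in probability.

### 3.1. The MLIV Estimator

Partition the indices into nonrandom folds $I_1,\dots,I_K$, with $K$ fixed. Let $D_k^c$ denote the data outside fold $k$, together with any independent randomization used by the learner, and let $\hat\eta_k$ be computed from $D_k^c$. For a weighting matrix $\hat W$, put

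$$\hat f(\theta)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}f(w_i,\theta,\hat\eta_k),\qquad \hat Q(\theta)=\hat f(\theta)'\hat W\hat f(\theta).$$

The MLIV estimator minimizes $\hat Q$. We allow any $\hat\theta\in\Theta$ with

$$\hat Q(\hat\theta)\le\inf_{\theta\in\Theta}\hat Q(\theta)+o_p(1/n). \tag{2}$$

### 3.2. Asymptotic Distribution

Let $\eta_0$ index the limiting instrument, which need not be optimal. Define

$$f_0(w)=f(w,\theta_0,\eta_0),\qquad J_0(w)=\nabla_\theta f(w,\theta_0,\eta_0),\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^nf_0(w_i).$$

As in SHG, $S=\mathbb E[f_0f_0']$ and $G=\mathbb E[J_0]$ are assumed to exist and be finite. By (1) and the central limit theorem, $Z_n\xrightarrow{d}N(0,S)$. The learning errors on fold $k$ are

$$\delta_k(z)=h(z,\hat\eta_k)-h(z,\eta_0),\qquad a_k(w)=\xi_0\,\delta_k(z),\qquad b_k(w)=|\nabla_\theta f(w,\theta_0,\hat\eta_k)-J_0(w)|.$$

ASSUMPTION 1. *For every $k$, $\|a_k\|_2\xrightarrow{p}0$.*

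SHG assume that $\|\delta_k\|_2\xrightarrow{p}0$ (their Assumption 2), and the last line of the proof of their Lemma 2 uses $\|\xi_0^2\delta_k\|_2=O_p(1)$. These imply Assumption 1, since $\|a_k\|_2^2\le\|\xi_0^2\delta_k\|_2\|\delta_k\|_2$ by Cauchy–Schwarz. If $\mathbb E[\xi_0^2\mid z]$ is bounded, their Assumption 2 alone suffices.

ASSUMPTION 2. *There are an open ball $\mathcal N\subset\Theta$ centered at $\theta_0$, a number $\alpha>0$ and an integrable function $u\ge0$ such that, for every $k$:*

1. *$\|b_k\|_1\xrightarrow{p}0$.*
2. *With probability tending to one, for almost every $w$, the map $f(w,\cdot,\hat\eta_k)$ is differentiable on $\mathcal N$ and*

$$|\nabla_\theta f(w,\theta,\hat\eta_k)-\nabla_\theta f(w,\theta_0,\hat\eta_k)|\le u(w)|\theta-\theta_0|^\alpha\quad\text{for all }\theta\in\mathcal N.$$

This is SHG's Assumption 3 as it is used in the proof of their Lemma 5. They state the second part for all $\eta$ close to $\eta_0$ in an unspecified norm. That implies our version whenever $\hat\eta_k$ is consistent in that norm. For the mean-square distance between instruments, such consistency is their Assumption 2.

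LEMMA 1. *Let Assumptions 1 and 2 hold. For any random sequence $\theta_n\xrightarrow{p}\theta_0$, with $t_n=\sqrt n(\theta_n-\theta_0)$,*

$$\sqrt n\,\hat f(\theta_n)=Z_n+Gt_n+o_p(1+|t_n|).$$

The proof is in Appendix A. The lemma does not require $t_n$ to be bounded in probability, so we can apply it to $\hat\theta$ before any rate is known.

THEOREM 1 (SHG, Theorem 2). *Suppose that*

1. *Assumptions 1 and 2 hold;*
2. *$\hat W\xrightarrow{p}W$, where $W$ is symmetric positive semi-definite and $A=G'WG$ is nonsingular;*
3. *$\hat\theta$ satisfies (2) and $\hat\theta\xrightarrow{p}\theta_0$.*

*Then*

$$\sqrt n(\hat\theta-\theta_0)=-A^{-1}G'WZ_n+o_p(1)\xrightarrow{d}N(0,V),\qquad V=A^{-1}G'WSWGA^{-1}.$$

*Proof.* Put $T_n=-A^{-1}G'WZ_n$ and $c_n=Z_n'WZ_n-T_n'AT_n$. Then $T_n\xrightarrow{d}N(0,V)$. Take any $\theta_n\xrightarrow{p}\theta_0$. Since $Z_n=O_p(1)$ and $\hat W=W+o_p(1)$, Lemma 1 gives

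$$\begin{aligned}n\hat Q(\theta_n)&=(Z_n+Gt_n)'W(Z_n+Gt_n)+o_p(1+|t_n|^2)\\&=c_n+(t_n-T_n)'A(t_n-T_n)+o_p(1+|t_n|^2).\end{aligned} \tag{3}$$

Apply (3) to $\hat\theta$ and to $\theta_0+T_n/\sqrt n$, which lies in $\Theta$ with probability tending to one, and subtract. Write $d_n=\sqrt n(\hat\theta-\theta_0)-T_n$. By (2) and $T_n=O_p(1)$,

$$d_n'Ad_n\le o_p(1+|d_n|^2).$$

Since $A$ is positive definite, $|d_n|^2/(1+|d_n|^2)\xrightarrow{p}0$. Hence $d_n\xrightarrow{p}0$. ■

Hypotheses 2 and 3 of SHG's theorem, continuous differentiability and an integrable bound on the Jacobian over $\Theta$, were not used.

For efficiency, take the optimal instrument $h(z,\eta_0)=\mathbb E[\nabla_\theta\xi(x,\theta_0)\mid z]/\mathbb E[\xi_0^2\mid z]$. Conditioning on $z$ gives $G=S$, so $V=S^{-1}$. This is the bound of Chamberlain (1987).

Because the criterion is never differentiated, the argument also handles residuals with kinks. The following extension is not needed for Theorem 1.

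COROLLARY 1. *Theorem 1 remains true if Assumption 2 is replaced by the following conditions:*

1. *$\|h(\cdot,\eta_0)\|_2<\infty$, and $\|\delta_k\|_2\xrightarrow{p}0$ for every $k$.*
2. *For almost every $x$, the map $\xi(x,\cdot)$ is differentiable at $\theta_0$ and is $L(x)$-Lipschitz on a fixed ball around $\theta_0$, where $\|L\|_2<\infty$.*

The proof is in Appendix B.

## 4. The Two Implicit Conditions

We now show that the hypotheses printed in SHG's Theorem 2 do not suffice on their own. In both examples $z$ is uniform on $(0,1)$, $e$ is an independent standard normal, $\Theta=[-1,1]$, $\theta_0=\eta_0=0$ and $\hat W=1$. The limiting instrument is optimal up to sign. The moment functions are polynomials in $\theta$, and for each $n$ their Jacobians are bounded.

### 4.1. Unbounded Conditional Variance

Let $\sigma(z)=1-\log z$ and consider the linear model $\xi=\sigma(z)(e-\theta)$. Set $h(z,0)=1/\sigma(z)$ and

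$$h(z,\eta)=\frac{1+\eta^{-1}\mathbf 1\{z\le\eta^2\}}{\sigma(z)}\quad(0<\eta\le1),\qquad \hat\eta_k=n^{-1/4}.$$

Then $\|\delta_k\|_2\le1/\sigma(n^{-1/2})\to0$ and $\|b_k\|_1=n^{-1/4}$, and we may take $u=0$. So SHG's Assumptions 1–3 hold, with $G=-1$ and $S=V=1$. However, $\|a_k\|_2=1$.

Put $m_i=1+n^{1/4}\mathbf 1\{z_i\le n^{-1/2}\}$. The root of $\hat f$ is $\sum m_ie_i/\sum m_i$. Given the $z_i$, $\sqrt n$ times this root is centered normal with variance

$$\frac{n^{-1}\sum m_i^2}{(n^{-1}\sum m_i)^2}=\frac{1+(2n^{1/4}+n^{1/2})M_n/n}{(1+n^{1/4}M_n/n)^2},\qquad M_n=\#\{i:z_i\le n^{-1/2}\}.$$

Since $M_n/\sqrt n\xrightarrow{p}1$, this variance tends to 2 in probability. The root therefore lies in $\Theta$ and equals the minimizer $\hat\theta$ with probability tending to one. Thus $\hat\theta$ is consistent, but $\sqrt n\,\hat\theta\xrightarrow{d}N(0,2)$ while $V=1$.

### 4.2. Smoothness Only Near the Limiting Instrument

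Let $\xi=e-\theta\,\mathbf 1\{z>1/2\}-\theta^3z^{-4}\mathbf 1\{z\le1/2\}$. Set $h(z,\eta)=\mathbf 1\{z>1/2\}$ for $\eta<4$, and

$$h(z,\eta)=\mathbf 1\{z>1/2\}+\mathbf 1\{1/\eta<z\le2/\eta\}\quad(\eta\ge4),\qquad \hat\eta_k=\sqrt n.$$

For $n\ge16$ we have $\|\delta_k\|_2=\|a_k\|_2=n^{-1/4}$ and $b_k=0$. SHG's smoothness condition holds with $u=0$ for $|\eta-\eta_0|<4$, but $\hat\eta_k$ leaves this set. Here $G=-1/2$, $S=1/2$ and $V=2$.

We can write $\hat f(\theta)=\hat f(0)-B_n\theta-C_n\theta^3$, where $\hat f(0)=O_p(n^{-1/2})$, $B_n\ge0$ and $C_n\ge nM_n/16$. Now $M_n$ counts the $z_i$ in $(n^{-1/2},2n^{-1/2}]$, and again $M_n/\sqrt n\xrightarrow{p}1$. When $M_n>0$, the function $\hat f$ has a unique real root, and this root satisfies $C_n|\theta|^3\le|\hat f(0)|$. Hence the minimizer is $O_p(n^{-2/3})$, so $\sqrt n\,\hat\theta\xrightarrow{p}0$ while $V=2$.

## 5. Discussion and Conclusions

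The limit law of the MLIV estimator follows from one approximation of its moments by those of a linear model with a known instrument. Keeping the factor $1+|t|$ in the error until the last line removes the separate rate argument of the comparison proofs. Working with values of the criterion removes the first-order condition, the Jacobians at intermediate points and the random matrix inverse of the derivative proofs.

As in SHG's Theorem 2, consistency of $\hat\theta$ is a hypothesis and the number of folds is fixed. We have not revisited their separate results on consistency and variance estimation, and our proof does not use them.

## References

Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. Econometrica, 67(6):1341–1383.

Bickel, P. J. (1982). On adaptive estimation. The Annals of Statistics, 10(3):647–671.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv preprint arXiv:2605.10842.

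Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. Journal of Econometrics, 34(3):305–334.

Chen, J., Chen, D. L., and Lewis, G. (2021). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv preprint arXiv:2011.06158.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. The Econometrics Journal, 21(1):C1–C68.

Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K., and Robins, J. M. (2022). Locally robust semiparametric estimation. Econometrica, 90(4):1501–1535.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. Handbook of Econometrics, 4:2111–2245.

Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv preprint arXiv:1801.09138.

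Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. Econometrica, 57(5):1027–1057.

Pollard, D. (1985). New ways to prove central limit theorems. Econometric Theory, 1(3):295–313.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. The Annals of Statistics, 14(3):1139–1151.

Singh, A., Hosanagar, K., and Gandhi, A. (2020). Machine learning instrument variables for causal inference. Working paper, University of Pennsylvania.

Syrgkanis, V. (2017). A proof of orthogonal double machine learning with Z-estimators. arXiv preprint arXiv:1704.03754.

van der Vaart, A. W. (1998). Asymptotic Statistics. Cambridge University Press.

## Appendices

### A. Technical Details

LEMMA 1. *Let Assumptions 1 and 2 hold. For any random sequence $\theta_n\xrightarrow{p}\theta_0$, with $t_n=\sqrt n(\theta_n-\theta_0)$,*

$$\sqrt n\,\hat f(\theta_n)=Z_n+Gt_n+o_p(1+|t_n|).$$

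*Proof.* Put $v=\theta_n-\theta_0$. With probability tending to one, $\theta_n\in\mathcal N$ and the bound in Assumption 2.2 holds for every $k$. On this event, apply the mean value inequality to $s\mapsto f(w,\theta_0+sv,\hat\eta_k)-sJ_0(w)v$ on $[0,1]$. Its value at $s=0$ is $f_0(w)+a_k(w)$, so

$$|f(w,\theta_n,\hat\eta_k)-f_0(w)-J_0(w)v-a_k(w)|\le\big(b_k(w)+u(w)|v|^\alpha\big)|v|. \tag{4}$$

Sum over the observations and divide by $\sqrt n$:

$$\frac{|\sqrt n\,\hat f(\theta_n)-Z_n-Gt_n|}{1+|t_n|}\le\Big|\frac1n\sum_{i=1}^nJ_0(w_i)-G\Big|+\frac{|v|^\alpha}n\sum_{i=1}^nu(w_i)+\sum_{k=1}^KR_k, \tag{5}$$

where

$$R_k=\Big|\frac1{\sqrt n}\sum_{i\in I_k}a_k(w_i)\Big|+\frac1n\sum_{i\in I_k}b_k(w_i).$$

The first two terms on the right of (5) are $o_p(1)$, by the law of large numbers and $v\xrightarrow{p}0$.

For the last, let $\rho_k=\|a_k\|_2+\|b_k\|_1$, which is $o_p(1)$ by assumption. Given $D_k^c$ with $\rho_k<\infty$, the vectors $a_k(w_i)$, $i\in I_k$, are independent, and they have mean zero by (1). Their sum thus has conditional second moment $|I_k|\,\|a_k\|_2^2$. Since $|I_k|\le n$, it follows that $\mathbb E[R_k\mid D_k^c]\le\rho_k$. Therefore

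$$\mathbb E\min(R_k,1)\le\mathbb E\min(\rho_k,1)\to0,$$

that is, $R_k\xrightarrow{p}0$. ■

### B. Lipschitz Residuals

*Proof of Corollary 1.* Assumption 2 entered only through Lemma 1, so it suffices to recover that lemma. For small $r>0$, define

$$\omega(w,r)=|h(z,\eta_0)|\sup_{0<|v|\le r}\frac{|\xi(x,\theta_0+v)-\xi_0-\nabla_\theta\xi(x,\theta_0)'v|}{|v|},$$

and put $\omega(w,0)=0$. This function is nondecreasing in $r$, is at most $2L(x)|h(z,\eta_0)|$, and tends to zero almost surely as $r\downarrow0$. By dominated convergence, $\mathbb E\,\omega(w,r)\to0$.

The vector on the left of (4) equals

$$\big(\xi(x,\theta_n)-\xi_0\big)\delta_k(z)+\big(\xi(x,\theta_n)-\xi_0-\nabla_\theta\xi(x,\theta_0)'v\big)h(z,\eta_0).$$

So (4) and (5) hold with $L|\delta_k|$ in place of $b_k$ and $\omega(w,|v|)$ in place of $u(w)|v|^\alpha$. By Cauchy–Schwarz, $\|L\delta_k\|_1\xrightarrow{p}0$. By Markov's inequality, for every $\epsilon>0$,

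$$\Pr\Big(\frac1n\sum_{i=1}^n\omega(w_i,|v|)>\epsilon\Big)\le\Pr(|v|>r)+\frac{\mathbb E\,\omega(w,r)}{\epsilon}.$$

Letting $n\to\infty$ and then $r\downarrow0$ shows that the middle term of (5) is still $o_p(1)$. The rest of the proof of Lemma 1 is unchanged. ■
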